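\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsfonts,amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\adv}{\operatorname{adv}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{The limits of combining priority orderings with parallel width\\ for max-sat and bipartite matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Randomized online algorithms achieve ratio $\frac34$ for max-sat and $1-\frac1e$ for bipartite matching. Deterministic online algorithms essentially match these ratios if they may keep polynomially many partial solutions. Pena and Borodin left open how much is gained when such an algorithm may also order its input, as in the priority branching tree (pBT) model of backtracking and dynamic programming. We give tight answers in two settings. For max-sat, a fixed order pBT algorithm needs width $2^{\Omega(n)}$ to achieve ratio $\frac34+\epsilon$, even on satisfiable 2-CNF formulas with clauses shown in full. The previous threshold was $\frac{21}{22}$. For one-sided bipartite matching, the order may be recomputed after every item, provided that it is common to all branches. Then ratio $1-\frac1e+\epsilon$ needs width $2^{\Omega(n)}$, and ratio $\frac12+\epsilon$ needs width $\Omega(\log n)$. The proviso is necessary: if each branch chooses its own order, a non-uniform algorithm of width $O(n^2)$ achieves ratio $0.69$, up to an additive $O(\log n)$. Even in this last model, width $2^{\Omega(n)}$ is needed to exceed some constant ratio less than $1$.
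\end{abstract}

\section{Introduction}

An offline algorithm that makes one pass over its input has two simple advantages over an online algorithm. It can sort the input, and it can carry several partial solutions and choose among them at the end. Greedy algorithms use the first advantage. Backtracking and many dynamic programs use both. The priority model of Borodin, Nielsen and Rackoff \cite{BNR} formalizes the former, and the priority branching tree (pBT) model of Alekhnovich et al \cite{pBT} formalizes the latter. The number of partial solutions carried is called the width.

Pena and Borodin \cite{PB} asked to what extent these advantages can replace randomization, and studied each of them separately. Without sorting, polynomial width recovers the ratios of the best randomized online algorithms, namely $\frac34$ for max-sat and (up to $\epsilon$) $1-\frac1e$ for bipartite matching. Without width, sorting does not improve on $\frac12$ for matching. They left two problems about the combination. For max-sat, there was a gap between $\frac34$ and the $\frac{21}{22}$ inapproximation of \cite{pBT} for fixed order pBT algorithms. For matching, the pBT model was left as future work.

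There is reason to expect the combination to help. Polynomial width can simulate random decisions, and a random arrival order is known to improve on $1-\frac1e$ \cite{MY}. Also, the standard hard online instances for both problems become easy once the input is sorted by degree. We show that nevertheless the online ratios remain optimal until the width is exponential, with a fixed order for max-sat and with a common adaptive order for matching.

Our results are listed below. Section \ref{sec:prelim} defines the models and Section \ref{sec:related} reviews earlier work. Section \ref{sec:sat} treats max-sat and Section \ref{sec:matching} treats matching. Section \ref{sec:conclusion} lists what remains open.

\subsection{Our results}

The inapproximations are unconditional and place no limit on computation time. Throughout, $\epsilon>0$ is a constant.

\begin{itemize}
\item For max-sat with full clause information, a fixed order pBT algorithm needs width $2^{\Omega(n)}$ to achieve ratio $\frac34+\epsilon$ (Theorem \ref{thm:sat}). This holds for satisfiable unweighted exact max-2-sat, and even if a constant number of different fixed orders are tried. Width $2n+1$ achieves $\frac34$ \cite{PB}, so the gap is closed for fixed orders.

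\item For bipartite matching, an adaptive pBT algorithm (one whose branches share an adaptively chosen order) needs width $2^{\Omega(n)}$ to achieve ratio $1-\frac1e+\epsilon$. This ratio is tight. Such an algorithm also needs width $\Omega(\log n)$ to achieve $\frac12+\epsilon$ (Theorem \ref{thm:adaptive}).

\item A non-uniform fully adaptive pBT algorithm (one whose branches choose their own orders) of width $O(n^2)$ finds a matching of size $0.69\,\OPT-O(\log n)$ (Theorem \ref{thm:upper}). Thus approximate matching separates the adaptive and fully adaptive models exponentially.

\item There is a constant $c>0$ such that fully adaptive pBT algorithms need width $2^{\Omega(n)}$ to exceed ratio $1-c$ for bipartite matching (Theorem \ref{thm:full}). Our $c$ is very small, and we do not determine the best ratio in this model.
\end{itemize}

\section{Preliminaries: problems and algorithmic models}
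\label{sec:prelim}

\subsection{The max-sat and bipartite matching problems}

An instance of size $n$ is a set of $n$ data items, and a solution consists of one decision for each item. The algorithm knows $n$. Its ratio on an instance is the value of its solution divided by the optimal value $\OPT$.

For max-sat, the variables are named $1,\dots,n$ and we write truth values as $\pm1$. We use input model 3 of \cite{PB}, the most informative of their models. An item consists of a variable and a complete description of every clause containing it, and the decision is the value of the variable. In our instances every clause has weight one and exactly two variables, and is named by its literals.

For matching we use the one-sided model. There are $n$ online and $n$ offline vertices, and the names on each side are $[n]=\{1,\dots,n\}$. An item $(u,N)$ consists of an online vertex $u$ and its set $N$ of offline neighbours. The decision is to match $u$ to an unmatched vertex of $N$, or to reject $u$.

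\subsection{Priority branching trees}

\begin{defn}
A \emph{pBT algorithm} has one or more roots. A \emph{node} of depth $t$ consists of a root and a sequence of $t$ items with their decisions. For each node, the algorithm specifies a linear order on the universe of all possible items, and a set of decisions for each possible next item.

On an instance, a forest is grown from the roots. Each node reads the first item of the instance, in its order, that it has not yet read. It gets one child for each decision in the specified set, and is \emph{cut} if that set is empty. The output is the best solution at depth $n$. The \emph{width} is the largest number of nodes at any one depth, over all instances of size $n$.

The algorithm is \emph{fixed order} if all nodes use the same order. It is \emph{adaptive} if the order at a node depends only on the sequence of items read. With no restriction it is \emph{fully adaptive}.
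\end{defn}

The three names follow \cite{pBT}; in \cite{PB} the word adaptive refers to the last one. The original definition has a single root. Our inapproximations allow many roots, and the algorithm of Theorem \ref{thm:upper} uses one.

In a fixed order or adaptive algorithm, all nodes of a level have read the same sequence of items, and this sequence determines the level. So an adaptive order may depend on the whole current collection of partial solutions. It just cannot differ between them.

\subsection{Relation to advice and randomization}

A priority algorithm is a pBT algorithm of width one. A priority algorithm with $b$ bits of advice is a pBT algorithm of width $2^b$, with a root for each advice string. Randomization can also be traded for width, by the following standard sampling argument \cite{BKKK,DKR}.

Here and later we use the bounded differences inequality \cite{McD}. If a function of independent random variables changes by at most $c_i$ when the $i$th variable changes, then it exceeds its mean by $t$ or more with probability at most $\exp(-2t^2/\sum_i c_i^2)$. The same bound holds below the mean.

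\begin{lemma}\label{lem:sample}
Let $\mathcal I$ be a finite set of instances, and suppose that a distribution over deterministic algorithms has expected ratio at least $\rho$ on each of them. If $k>\ln|\mathcal I|/(2\eta^2)$, then there are $k$ of these algorithms such that, on every instance in $\mathcal I$, one of them has ratio at least $\rho-\eta$.
\end{lemma}
\begin{proof}
Draw $k$ algorithms independently. On a given instance their average ratio is below $\rho-\eta$ with probability at most $e^{-2\eta^2k}<1/|\mathcal I|$.
\end{proof}

\section{Related work}
\label{sec:related}

Poloczek and Schnitger \cite{PS} gave a randomized online $\frac34$ approximation for max-sat, and Buchbinder et al \cite{BFNS} gave another. Using the method of Buchbinder and Feldman \cite{BF}, Pena and Borodin \cite{PB} turned the latter into a deterministic online algorithm of width $2n+1$. They also showed that online algorithms need exponential width to exceed $\frac34$ when the signs of the other literals in a clause are hidden, and to exceed $\frac56$ in input model 3.

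Recently Lalani \cite{Lalani} proved that randomized online algorithms cannot exceed $\frac34$ in input model 3. This is the closest work to Theorem \ref{thm:sat}. That proof plants a random solution to a system of equalities and inequalities, lets the algorithm learn it only up to sign changes on larger and larger blocks, and bounds a sum of squared votes. Our analysis has these same three ingredients. In Lalani's instances the adversary chooses the order, and an algorithm that reads the variable of largest degree first can satisfy every clause. The new part of our proof is a construction that remains hard in an order chosen by the algorithm.

For algorithms that do choose the order, Alekhnovich et al \cite{pBT} proved that fixed order pBT algorithms need exponential width to exceed $\frac{21}{22}$ for max-sat. For adaptive algorithms of width one, Yung proved a bound of $\frac56$ in input model 3 (see \cite{PB}), and Poloczek \cite{Pol} proved a bound below $\frac34$ in a model that hides signs. Borodin et al \cite{BBLP} proved linear advice lower bounds for fixed priority algorithms for both of our problems. For max-sat these apply to ratios above $\frac{15}{16}$. Boyar, Larsen and Pankratov \cite{BLP} extended that framework to adaptive priority algorithms whose orders use the advice in restricted ways.

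For online matching, the Ranking algorithm of Karp, Vazirani and Vazirani \cite{KVV} has the optimal ratio $1-\frac1e$. By Lemma \ref{lem:sample}, polynomial width achieves $1-\frac1e-\epsilon$ \cite{DKR,PB}. Mikkelsen \cite{Mik} showed that online algorithms need linear advice to do better. Pena and Borodin proved a $\frac12$ inapproximation for priority algorithms, and another for $\log n/\log\log n$ online algorithms run in parallel. Buchbinder, Naor and Wajc \cite{BNW} showed that $(1+o(1))\log\log n$ random bits suffice to beat $\frac12$. Thus the $\Omega(\log n)$ bound of Theorem \ref{thm:adaptive} is tight up to a factor of $(\log n)^{o(1)}$.

Our matching adversary borrows three ideas. The shrinking set of offline vertices comes from \cite{KVV}. The growing set of compulsory neighbours comes from the priority bound in \cite{PB}. The grouping of vertices by the matchings that use them comes from the width bound in \cite{PB}.

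Mahdian and Yan \cite{MY} proved that Ranking has ratio at least $0.696$ under a uniformly random arrival order. Borodin, Pankratov and Salehi-Abari \cite{BPS} asked whether a more informed order can help, and showed that preferring small degrees is worse than a random order. Corollary \ref{cor:matching} shows that the same is true of every ordering rule that does not depend on the algorithm's coins. Finally, Buresh-Oppenheim, Davis and Impagliazzo \cite{BDI} proved a superpolynomial lower bound for exact bipartite matching in a model stronger than pBT. Theorem \ref{thm:full} applies only to pBT, but it concerns approximation.

\section{Max-sat results}
\label{sec:sat}

\begin{theorem}\label{thm:sat}
For every $\epsilon>0$ and every integer $r\ge1$ there is $\delta>0$ such that the following holds for all large $n$. Consider $r$ fixed order pBT algorithms for max-sat in input model 3, each with its own order and each of width at most $2^{\delta n}$. Then there is a satisfiable unweighted exact max-2-sat instance on $n$ variables on which none of them satisfies more than a $\frac34+\epsilon$ fraction of the clauses. Each variable occurs in at least one and at most $O_\epsilon(1)$ clauses.
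\end{theorem}

We first build a random gadget of constant size that is hard if its layers are read from left to right or from right to left. The items of its inner layers all have the same degree and the same pattern of signs. We then use Ramsey's theorem to name the variables so that each given order reads the layers in one of these two directions. Finally, since one gadget can be solved by brute force, we make many gadgets pass through their stages at the same time.

Our formulas are made of \emph{constraints} $x(u)x(v)=c$ with $c=\pm1$. For $c=1$ the constraint stands for the clauses $u\vee\overline v$ and $\overline u\vee v$. For $c=-1$ it stands for $u\vee v$ and $\overline u\vee\overline v$. Both clauses are satisfied if the constraint holds, and exactly one is satisfied otherwise. Let $\adv(x)$ be the sum of $c\,x(u)x(v)$ over the constraints. If there are $m$ constraints, the fraction of clauses satisfied by $x$ is
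\begin{equation}\label{eq:fraction}
\frac34+\frac{\adv(x)}{4m}.
\end{equation}

\subsection{The gadget}

Fix a prime $p\equiv1\pmod4$ with $3p^{-1/4}\le\epsilon$. Let $\chi(i)=1$ if $i$ is a square modulo $p$ (including zero), and let $\chi(i)=-1$ otherwise. Then $\chi(-i)=\chi(i)$. The $p\times p$ matrix $C=(\chi(i-j))$ is the identity plus the Paley matrix, whose eigenvalues are $0$ and $\pm\sqrt p$. Hence $\|C\|\le1+\sqrt p\le2\sqrt p$.

The gadget has \emph{layers} $1-p^2,\dots,p^3+p^2$. Layers $1,\dots,p^3$ are \emph{inner} and the others are \emph{outer}. The inner layers are split into $L=p^2$ \emph{stages}, each of $p$ consecutive layers. Layers $i$ and $j$ are \emph{adjacent} if $0<|i-j|\le p^2$.

Let $A$ be the vector space over $\mathbb F_2$ with one basis vector $e_{st}=e_{ts}$ for each pair of distinct stages $s,t$. For layers $i,j$, put $e(i,j)=e_{st}$ if they lie in distinct stages $s,t$. Put $e(i,j)=0$ if they lie in the same stage or one of them is outer. Layer $i$ consists of the $f=2|A|$ variables $(i,a,b)$ with $a\in A$ and $b=\pm1$.

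Choose a uniformly random function $\xi:A\to\{\pm1\}$, and set $\sigma(i,a,b)=b\,\xi(a)$. For variables $u=(i,a,b)$ and $v=(j,a',b')$ in adjacent layers, the gadget contains the constraint $x(u)x(v)=\chi(i-j)$ exactly when
\[
a'=a+e(i,j)\qquad\text{and}\qquad\sigma(u)\sigma(v)=\chi(i-j).
\]
The assignment $\sigma$ satisfies every constraint. Each variable shares a constraint with exactly one variable of each adjacent layer. The function $\xi$ affects which variable this is, but not the sign of the constraint. The items of the outer layers do not depend on $\xi$. There are at least $fp^5$ constraints.

Write $s\to t$ if $s$ and $t$ are stages with $0<t-s<p$. In that case every layer of $s$ is adjacent to every layer of $t$. Given an assignment $x$, write
\[
x(i,a,b)=y(i,a)+b\,z(i,a),\qquad y(i,a),\,z(i,a)\in\{-1,0,1\},
\]
and let $\bar z(s,a)$ be the average of $z(i,a)$ over the layers $i$ of stage $s$. For stages $s\le t$ define
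\begin{align*}
h_s(t,a)&=\sum_{s'<s,\ s'\to t}\xi(a)\xi(a+e_{s't})\,\bar z(s',a+e_{s't}),\\
Y_s&=\sum_{a\in A}\Big|\sum_{t:\,s\to t}\xi(a)\xi(a+e_{st})\,h_s(t,a+e_{st})\Big|.
\end{align*}
Informally, $h_s(t,a)$ is the total vote that the stages before $s$ cast for position $a$ of stage $t$. The quantity $Y_s$ bounds how much stage $s$ can reinforce the votes already cast. Note that $|h_s(t,a)|\le p$ and $Y_1=0$.

\begin{lemma}\label{lem:adv}
For every $\xi$ and every assignment $x$ to the gadget,
\begin{align}
\adv(x)&\le fp^5\Big(\frac6p+\frac2{\sqrt p}\Big)+2p^2\sum_{t,a}|h_t(t,a)|,\label{eq:adv}\\
\sum_{t,a}h_t(t,a)^2&\le|A|p^3+2\sum_sY_s.\label{eq:squares}
\end{align}
\end{lemma}
\begin{proof}
At most $4p^4f$ constraints involve an outer layer. At most $2p^4f$ join inner layers whose stages are equal or differ by exactly $p$. Each of these contributes at most $1$. Every other constraint joins two stages $s\to t$.

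Fix $s\to t$ and $a\in A$, and let $a'=a+e_{st}$. For a layer $i$ of $s$ and a layer $j$ of $t$, there are two constraints between the variables $(i,a,\pm1)$ and $(j,a',\pm1)$. They correspond to the pairs with $bb'=\chi(i-j)\xi(a)\xi(a')$, so together they contribute
\[
2\chi(i-j)\,y(i,a)y(j,a')+2\xi(a)\xi(a')\,z(i,a)z(j,a').
\]
Sum this over $i$ and $j$. The first term gives at most $2p\|C\|\le4p^{3/2}$, and the second gives $2p^2\xi(a)\xi(a')\bar z(s,a)\bar z(t,a')$. There are at most $|A|p^3$ triples $(s,t,a)$, so the first terms total at most $2fp^{9/2}$. The second terms total $2p^2\sum_{t,a}\bar z(t,a)h_t(t,a)$. This proves (\ref{eq:adv}).

For the same triple, $h_{s+1}(t,a')=h_s(t,a')+\xi(a)\xi(a')\bar z(s,a)$. Hence
\[
h_{s+1}(t,a')^2-h_s(t,a')^2\le1+2\bar z(s,a)\,\xi(a)\xi(a')\,h_s(t,a').
\]
Sum over all triples. The left side telescopes to $\sum_{t,a}h_t(t,a)^2$. On the right side, sum over $t$ first and use $|\bar z(s,a)|\le1$. This gives (\ref{eq:squares}).
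\end{proof}

The \emph{past} of stage $s$ is the collection of all products $\xi(a)\xi(a+e_{s't})$ with $a\in A$, $s'<s$ and $t\neq s'$. It determines the items of all stages before $s$.

\begin{lemma}\label{lem:past}
Condition on the past of stage $s$, and fix the values of the variables in the stages before $s$. Then $Y_s$ is a function of $\xi$ with values in $[0,|A|p^2]$, and its conditional expectation is at most $|A|p^{3/2}$.
\end{lemma}
\begin{proof}
All the values $h_s(t,a)$ are now fixed. The inner sum in $Y_s$ has fewer than $p$ terms, each of absolute value at most $p$, which gives the range.

Let $A_s$ be the span of the vectors $e_{s't}$ with $s'<s$. The past determines $\xi$ up to one sign on each coset of $A_s$, and conditionally these signs are independent and uniform. For a fixed $a$, the points $a+e_{st}$ with $t>s$ lie in distinct cosets. So the cross terms in the square of the inner sum have mean zero, and the second moment of that sum is at most $p^3$. Its expected absolute value is therefore at most $p^{3/2}$.
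\end{proof}

The gadget is symmetric under reversing the layers, so both lemmas also hold with the stages numbered from right to left.

\subsection{Controlling the order}

Let $D=2p^2+1$. To a set $X=\{v_{-p^2}<\dots<v_{p^2}\}\subseteq[n]$ of size $D$ we associate its \emph{standard item}. This is the item of the variable $v_0$ whose constraints are $x(v_0)x(v_j)=\chi(j)$ for all $j\ne0$.

A \emph{frame} is a sequence of $f$-element sets $V_i\subseteq[n]$, one for each layer, such that every element of $V_i$ is smaller than every element of $V_{i+1}$. We place a gadget on a frame by identifying layer $i$ with $V_i$ in a fixed way. For an inner layer $i$, let $\mathcal T_i$ be the family of sets that consist of one element from each of $V_{i-p^2},\dots,V_{i+p^2}$. Whatever $\xi$ is, every item of layer $i$ is the standard item of a set in $\mathcal T_i$.

Each of the $r$ orders ranks the $D$-subsets of $[n]$ through their standard items. Given an integer $J$, cut this ranking into $J$ consecutive \emph{segments} whose sizes differ by at most one. Let $\beta(X)\in[J]$ be the index of the segment containing $X$. A frame is \emph{increasing} for this order if $\beta(X)<\beta(X')$ whenever $X\in\mathcal T_i$, $X'\in\mathcal T_{i+1}$ and $1\le i<p^3$. It is \emph{decreasing} if the reverse strict inequality always holds.

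\begin{lemma}\label{lem:frames}
There is $J=J(p,r)$ such that, for all large $n$ and any $r$ orders, there are disjoint frames covering at least $n/2$ and at most $n-2$ variables, each of which is increasing or decreasing for each order.
\end{lemma}
\begin{proof}
Let $\ell=p^3+2p^2$ be the number of layers. By Ramsey's theorem \cite{Ramsey} there is $Q$ such that, whenever the $2D$-subsets of a $Q$-set are coloured with $2^r$ colours, there are $2f\ell$ elements all of whose $2D$-subsets have the same colour. Put $J=r\,Q^{2D}2^{D+2}$. It suffices to find a suitable frame inside any set $U$ of at least $n/2$ variables, since we can then remove frames one at a time until half of the variables are covered.

Choose a random sequence of $Q$ distinct elements of $U$. Fix one of the orders and two disjoint sets of $D$ positions in the sequence. For large $n$, the two resulting $D$-sets lie in the same segment with probability at most
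\[
\Big\lceil\tbinom nD/J\Big\rceil\Big/\tbinom{|U|-D}{D}\le\frac{2^{D+1}}{J}.
\]
By the union bound, $U$ has a $Q$-subset in which no two disjoint $D$-sets share a segment in any of the orders.

Colour each subset $\{v_1<v_1'<\dots<v_D<v_D'\}$ of this $Q$-set by the $r$ signs of
\[
\beta(\{v_1',\dots,v_D'\})-\beta(\{v_1,\dots,v_D\}),
\]
one for each order. Take a monochromatic set of size $2f\ell$. Split it into $2\ell$ consecutive sets of size $f$, and index them by $1-p^2,\ \frac32-p^2,\ 2-p^2,\dots$. The sets with integer indices form the frame.

Let $X\in\mathcal T_i$ and $X'\in\mathcal T_{i+1}$. Form a set $W$ by taking one element from each $V_{i+j+1/2}$, for the integers $j$ with $|j|\le p^2$. The elements of $X$ and $W$ alternate, starting with $X$. The elements of $W$ and $X'$ alternate, starting with $W$. So for each order, both $\beta(W)-\beta(X)$ and $\beta(X')-\beta(W)$ have the sign given by the common colour. Hence so does $\beta(X')-\beta(X)$.
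\end{proof}

\subsection{The fixed order inapproximation}

\begin{proof}[Proof of Theorem \ref{thm:sat}]
Let $G$ be the number of frames given by Lemma \ref{lem:frames}, so that $G\ge n/(2f\ell)$. Place an independent random gadget on each frame. Join the uncovered variables by a fixed path of equality constraints. The formula is satisfiable, each variable occurs in between $2$ and $4p^2$ clauses, and there are $m\ge Gfp^5$ constraints. Let $k=2^{\delta n}$.

Fix one of the algorithms. In each frame, number the stages in the direction in which this algorithm reads them. Let $\theta_s$ be the largest value of $\beta(X)$ over all $X\in\mathcal T_i$ and all layers $i$ of stage $s$. Call $(\theta_1,\dots,\theta_L)$ the \emph{profile} of the frame. Profiles do not depend on the functions $\xi$, and there are at most $J^L$ of them.

Fix a profile and a stage $s\ge2$, and let $\mathcal G$ be the set of frames with this profile. Consider the prefix of the algorithm's order that ends with the last standard item of segment $\theta_{s-1}$. For each frame in $\mathcal G$, this prefix contains every item of the stages before $s$, and no item of stage $s$ or of a later stage.

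Condition on the past of stage $s$ in every frame of $\mathcal G$, and on the whole of $\xi$ in every other frame. This determines the set of items of the instance that lie in the prefix. It therefore determines the level of the forest that is reached after reading them. That level has at most $k$ nodes, and each of them has assigned the stages before $s$ in every frame of $\mathcal G$.

For one such node, the values $Y_s$ of the frames in $\mathcal G$ are conditionally independent, and Lemma \ref{lem:past} applies to each. By the bounded differences inequality and $|\mathcal G|\le G$,
\begin{equation}\label{eq:group}
\sum_{\text{frames in }\mathcal G}Y_s\le\Big(|\mathcal G|+\frac G{J^L}\Big)|A|p^{3/2}
\end{equation}
fails with probability at most $\exp(-2G/(pJ^{2L}))$. So the probability that (\ref{eq:group}) fails for some algorithm, profile, stage and node is at most
\[
r\,J^L L\,k\,\exp\Big(-\frac{2G}{pJ^{2L}}\Big).
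\]
This is less than $1$ when $\delta$ is small and $n$ is large. Fix an instance for which there is no failure.

Let $x$ be a complete assignment produced by one of the algorithms. It has an ancestor in each of the levels just considered, and $Y_s$ depends on $x$ only through the stages before $s$. So $x$ satisfies (\ref{eq:group}) for every profile and stage. Summing over profiles, the total of $Y_s$ over all frames is at most $2G|A|p^{3/2}$ for each $s$. By (\ref{eq:squares}),
\[
\sum_{\text{frames}}\sum_{t,a}h_t(t,a)^2\le G|A|p^3+4G|A|p^{7/2}\le5G|A|p^{7/2}.
\]
The left side has $G|A|p^2$ terms. By the Cauchy--Schwarz inequality, the corresponding sum of $|h_t(t,a)|$ is at most $\sqrt5\,G|A|p^{11/4}$. The path has at most $n/2\le Gf\ell\le Gfp^4$ constraints. Now (\ref{eq:adv}) gives
\[
\adv(x)\le Gfp^5\Big(\frac7p+\frac2{\sqrt p}+\frac{\sqrt5}{p^{1/4}}\Big)\le12\,p^{-1/4}m.
\]
By (\ref{eq:fraction}), $x$ satisfies at most a $\frac34+3p^{-1/4}\le\frac34+\epsilon$ fraction of the clauses.
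\end{proof}

\begin{corollary}\label{cor:sat}
Consider fixed order priority algorithms for max-sat in input model 3 whose order does not depend on advice or coins. They need $\Omega(n)$ advice bits to achieve ratio $\frac34+\epsilon$. With randomized decisions in place of advice, they cannot achieve expected ratio $\frac34+\epsilon$ for large $n$.
\end{corollary}
\begin{proof}
For advice, use one root for each advice string. For randomized decisions, note that there are $2^{O(n^2)}$ sets of 2-clauses on $n$ variables. Lemma \ref{lem:sample} would give a fixed order algorithm of width $O(n^2)$ with ratio $\frac34+\frac\epsilon2$ on all of them, contradicting Theorem \ref{thm:sat}.
\end{proof}

\section{Bipartite matching results}
\label{sec:matching}

We first show that a common adaptive order does not move either of the two online thresholds, $\frac12$ and $1-\frac1e$. We then consider fully adaptive algorithms.

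\subsection{Adaptive inapproximation bounds}

\begin{theorem}\label{thm:adaptive}
For every $\epsilon>0$ there is $\delta>0$ such that the following holds for all large $n$ and every adaptive pBT algorithm of width $k$ for one-sided bipartite matching.
\begin{enumerate}
\item[(a)] If $k\le2^{\delta n}$, there is an instance with $\OPT\ge(1-\epsilon)n$ on which the algorithm's matching has size at most $(1-\frac1e+\epsilon)n$.
\item[(b)] If $k\le\delta\log_2n$, there is an instance with $\OPT\ge(1-\epsilon)n$ on which the algorithm's matching has size at most $(\frac12+\epsilon)n$.
\end{enumerate}
\end{theorem}

The difficulty is that the algorithm may ask at the start for an item that the adversary would like to present at the end. We arrange that every late item would also serve the adversary as an early item. The price is a constant number of offline vertices per phase, which become neighbours of all the later items descending from that phase.

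\begin{proof}
Fix an integer $d\ge2$ large enough that
\[
e^{-d}<\frac\epsilon2,\qquad\Big(1-\frac1d\Big)^d>\frac1e-\frac\epsilon2,\qquad\frac1{2-1/d}<\frac12+\frac\epsilon2.
\]
Let $T=d^2$ and $\lambda=1-1/d$.

\medskip\noindent\textbf{The adversary.}
A \emph{cell} is a set $P$ of offline vertices, together with a depth and a set $Z(P)$ of \emph{marked} vertices disjoint from $P$. The first cell is $[n]$, with depth $0$ and no marked vertices. A new cell is \emph{opened} if its depth is less than $T$ and $|P|\ge2d$. Otherwise it is abandoned.

On opening $P$, put $q(P)=\lfloor|P|/d\rfloor-1$. Choose $q(P)+1$ disjoint \emph{blocks} of size $d$ in $P$, all of them unused. While $P$ is open, it \emph{offers} every item $(u,N)$ such that $u$ has not yet appeared and
\[
Z(P)\cup B\subseteq N\subseteq Z(P)\cup P\qquad\text{for some unused block $B$ of $P$.}
\]
At each step the adversary reveals the offered item $(u,N)$ that comes first in the algorithm's current order. It \emph{charges} the item to a cell $P$ that offers it, and declares one such block $B$ to be \emph{used by $u$}. When $q(P)$ items have been charged to $P$ and the algorithm has made its decisions on them, $P$ is \emph{closed} in three steps.

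\begin{enumerate}
\item Choose one vertex from each used block, and \emph{retire} the resulting set $X(P)$. Choose it so that, for the set $S$ of offline vertices matched at any node of the current level,
\begin{equation}\label{eq:retire}
|S\cap X(P)|\le\frac{|S\cap P|}d+\sqrt{q(P)\ln(2k)}.
\end{equation}
A uniformly random choice fails for a given node with probability at most $(2k)^{-2}$. There are at most $k$ nodes, so a good choice exists.
\item Mark the vertices of the one unused block $B^*$.
\item Partition $P\setminus(X(P)\cup B^*)$ into new cells, each of depth one more than $P$ and each with marked set $Z(P)\cup B^*$. For part (a), form a single cell. For part (b), put two vertices in the same cell exactly when they are matched at the same nodes of the current level.
\end{enumerate}
When no cell is open, every remaining online vertex is given the neighbourhood $Z(P)\cup B^*$ of the cell that was closed last.

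\medskip\noindent\textbf{Consistency.}
An item offered by a child of $P$ contains $Z(P)\cup B^*$ and lies within $Z(P)\cup P$. Since $B^*$ was never used, $P$ offered that item for as long as it was open. The same applies to the final items. Hence every item of the instance was on offer at every step of the game before it was revealed. So at each step the revealed item is the first unread item of the instance, and the game is the actual run of the algorithm. The game could also be ended in this way at any closing, so the bound of $k$ nodes does apply in step 1. Online names do not run out, because each charged item has its own used block in an open cell or its own retired vertex.

A retired vertex is adjacent to the online vertex that used its block, and these edges form a matching. A retired vertex appears in no later item. So if it is unmatched at a node when it is retired, it stays unmatched at every descendant of that node.

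\medskip\noindent\textbf{The optimum.}
Let $\Gamma$ be the total number of cells created. In part (a), $\Gamma\le T+1$. In part (b), take $\delta\le1/(2T)$, so that $\Gamma\le2^{kT+1}\le2\sqrt n$.

The children of $P$ have total size $|P|-q(P)-d\le\lambda|P|$. So the cells of depth $T$ contain at most $\lambda^Tn\le e^{-d}n$ vertices. At most $2d\Gamma$ vertices lie in other abandoned cells, and at most $d\Gamma$ are marked. All other offline vertices are retired. Thus $\OPT\ge(1-\epsilon)n$ for large $n$.

In the rest of the proof, fix a matching $M$ at depth $n$. We apply (\ref{eq:retire}) to its ancestors.

\medskip\noindent\textbf{Part (a).}
The cells form a chain $P_0\supset P_1\supset\cdots$, with $|P_j|=\lambda^jn+O_d(1)$ and $q_j:=q(P_j)=\lambda^jn/d+O_d(1)$. Let $U_j$ be the number of vertices of $X(P_0)\cup\dots\cup X(P_{j-1})$ that $M$ leaves unmatched.

When $P_j$ is closed, $q_0+\dots+q_j$ items have been read. Of these, $q_0+\dots+q_{j-1}-U_j$ are matched to vertices retired earlier. So at most $U_j+q_j$ vertices of $P_j$ are matched at that time, and (\ref{eq:retire}) gives
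\[
U_{j+1}\ge U_j+q_j-\frac{U_j+q_j}d-\sqrt{n\ln(2k)}=\lambda(U_j+q_j)-\sqrt{n\ln(2k)}.
\]
By induction from $U_0=0$,
\[
U_j\ge\frac jd\lambda^jn-j\sqrt{n\ln(2k)}-O_d(1).
\]
Take $j=d$, and choose $\delta$ with $d\sqrt\delta\le\epsilon/4$. For large $n$ we get $|M|\le n-U_d\le(1-\frac1e+\epsilon)n$.

\medskip\noindent\textbf{Part (b).}
For an opened cell $P$, let $g(P)\le q(P)$ be the number of items charged to $P$ that $M$ matches into $P$. Every other edge of $M$ uses a marked vertex, so $|M|\le\sum_Pg(P)+d\Gamma$.

When $P$ is created, the ancestor of $M$ has matched either all of $P$ or none of it. In the first case $g(P)=0$. Consider the second case. While $P$ is open, only items charged to $P$ have neighbours in $P$, so at most $q(P)$ of its vertices are matched when it is closed. By (\ref{eq:retire}), at least $\lambda q(P)-\sqrt{q(P)\ln(2k)}$ vertices of $X(P)$ stay unmatched.

In both cases, at least $\lambda g(P)-\sqrt{q(P)\ln(2k)}$ vertices of $X(P)$ are unmatched in $M$. Since $\sum_Pq(P)\le n$, summing over cells gives
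\[
n-|M|\ge\lambda(|M|-d\Gamma)-\sqrt{\Gamma n\ln(2k)}=\lambda|M|-o(n).
\]
Hence $|M|\le n/(2-1/d)+o(n)\le(\frac12+\epsilon)n$ for large $n$.
\end{proof}

There are $2^{n^2}$ instances of size $n$, so the proof of Corollary \ref{cor:sat} also gives the following.

\begin{corollary}\label{cor:matching}
Consider adaptive priority algorithms for one-sided bipartite matching whose order depends only on the items read. They need $\Omega(n)$ advice bits to achieve ratio $1-\frac1e+\epsilon$. With randomized decisions in place of advice, they cannot achieve expected ratio $1-\frac1e+\epsilon$ for large $n$.
\end{corollary}

\subsection{Fully adaptive algorithms}

\subsubsection{A polynomial width algorithm}

Given a permutation of each side, Ranking processes the online vertices in their order and matches each to its first available neighbour. Mahdian and Yan \cite{MY} proved that, on every bipartite graph, independent uniform permutations give a matching of expected size at least $0.696\,\OPT$. The next theorem is a simple consequence. Its interest lies in the contrast with Theorem \ref{thm:adaptive}(a), since $1-\frac1e<0.633$.

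\begin{theorem}\label{thm:upper}
There is a non-uniform fully adaptive pBT algorithm with one root and width $O(n^2)$ that always finds a matching of size at least $0.69\,\OPT-O(\log n)$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:sample} there is a list of $2^q=O(n^2)$ pairs of permutations such that, on every instance of size $n$, Ranking has ratio at least $0.69$ with one of the pairs.

In each of its first $q$ steps, the algorithm gives priority to items that have a neighbour not yet \emph{reserved}. If the item read has no such neighbour, then $\OPT\le2q$ and the algorithm may reject everything. Otherwise it reserves the least such neighbour, and branches on matching the item to it or rejecting the item.

This produces $2^q$ nodes, which have all read the same items and reserved the same vertices. The $i$th node runs Ranking with the $i$th pair, ignoring all edges at the $q$ online vertices already read and the $q$ reserved vertices. Deleting these edges lowers the optimum by at most $2q$. So some branch finds at least $0.69(\OPT-2q)$ edges.
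\end{proof}

\subsubsection{The inapproximation for fully adaptive algorithms}

Small disjoint hard instances are of no use in this model, because the algorithm can solve them one after another by backtracking. As in the satisfiability lower bound of \cite{pBT}, we rely on expansion instead.

\begin{theorem}\label{thm:full}
There are constants $c,\delta>0$ such that, for all large $n$, every fully adaptive pBT algorithm of width at most $2^{\delta n}$ for one-sided bipartite matching has ratio at most $1-c$ on some instance. The online vertices of this instance have degree at most $4$.
\end{theorem}
\begin{proof}
Let $K$ be a large constant, and put $m=\lfloor n/K\rfloor$, $h=\lfloor m/K^2\rfloor$ and $k=2^{\delta n}$. We choose $\delta$ after $K$. Each online vertex independently draws four uniform samples from $[m]$, with replacement, and these are its neighbours. The other offline vertices are isolated.

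An offline vertex is \emph{stranded} at a node if it is unmatched there, has a neighbour that has been read, and has no unread neighbour. We show that the optimum misses very few non-isolated offline vertices, while every node of depth $h$ strands many more.

\medskip\noindent\textbf{The optimum.}
Call an offline vertex \emph{light} if its degree is between $1$ and $4$. Let each online vertex that has a light neighbour give weight $1$ to one such neighbour. Let every other online vertex give weight $\frac14$ to each of its neighbours. By Hall's theorem, some matching covers all offline vertices that receive total weight at least $1$.

A light vertex receives weight at least $1$ unless it shares a neighbour with another light vertex. A vertex of degree at least $5$ does so unless two of its neighbours have light neighbours. So a non-isolated vertex that receives less than $1$ lies on a 4-cycle, or on a path of length $2$ or $4$ with two light ends.

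The expected number of 4-cycles is $O_K(1)$. The expected number of paths of length $2$ or $4$ with offline ends is $O(K^2)m$. Given such a path, the number of online vertices outside it that are adjacent to one of its ends is binomial with mean $8K+o(1)$. If both ends are light, this number is at most $6$, which has probability $O(K^6e^{-8K})$. By Markov's inequality, for large $K$ and $n$, with probability at least $\frac12$ a maximum matching misses at most $e^{-6K}m$ non-isolated offline vertices.

\medskip\noindent\textbf{Expansion.}
The probability that some $h$ online vertices have at most $2h$ neighbours in total is at most
\[
\binom nh\binom m{2h}\Big(\frac{2h}m\Big)^{4h}\le\Big(\frac{4e^3nh}{m^2}\Big)^h=o(1)
\]
for large $K$. So with probability $1-o(1)$, every node of depth $h$ has seen at least $h$ offline vertices that it has not matched.

\medskip\noindent\textbf{What a node knows about unread items.}
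Let $\nu$ be a node that occurs in the forest for some instance. It occurs exactly when two conditions hold. The online vertices read by $\nu$ have the recorded neighbourhoods. Also, at each step on the way to $\nu$, the item of each vertex $u$ unread at $\nu$ comes after the item read at that step. Let $\mu_u(\nu)$ be the probability of this condition on $u$. Given that $\nu$ occurs, the unread neighbourhoods are still independent. Call a node $\nu$ of depth $h$ \emph{ordinary} if
\[
\prod_{u\text{ unread}}\mu_u(\nu)\ge e^{-6h}.
\]
We claim that, with probability $1-o(1)$, all nodes of depth $h$ are ordinary.

A path in the forest is described by a root and a sequence in $\{0,\dots,4\}^h$, where $0$ means reject and $i$ means match to the $i$th smallest neighbour. Fix such a description and follow it. Let $\rho_t$ be the product, over the vertices $u$ still unread after step $t$, of the factor by which $\mu_u$ is multiplied in that step. Put $\rho_t=1$ for all steps after the path has been cut.

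Condition on the node reached before step $t$, and let $W$ be the random item that it reads. Let $F(w)$ be the conditional probability that $W$ equals $w$ or comes after $w$. If $W=w$, then $\rho_t$ is the conditional probability that the items of all other unread vertices come after $w$. So $\rho_t\ge F(W)$. Since $\Pr[F(W)\le x]\le x$ for all $x\ge0$, the conditional expectation of $\rho_t^{-1/2}$ is at most $2$.

If the path ends at a node that is not ordinary, then $\prod_t\rho_t<e^{-6h}$. By Markov's inequality this has probability at most $2^he^{-3h}$. There are at most $k5^h$ descriptions, and $k(10/e^3)^h\le k2^{-h}=o(1)$ for small $\delta$. This proves the claim.

\medskip\noindent\textbf{Stranded vertices.}
Condition on the occurrence of an ordinary node $\nu$ of depth $h$ that has seen at least $h$ unmatched offline vertices. At most $h/8$ unread vertices $u$ have $\mu_u<e^{-48}$. Condition on their neighbourhoods too. These cover at most $h/2$ vertices, so at least $h/2$ of the seen unmatched vertices avoid them. Let $v$ be one of those.

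Any other unread vertex $u$ is adjacent to $v$ with conditional probability at most $4/(m\mu_u)=o(1)$. For these $u$ we have $1/\mu_u\le1+e^{48}\ln(1/\mu_u)$. So the probabilities sum to at most
\[
\frac4m\big(n+6e^{48}h\big)\le4K+1
\]
for large $K$ and $n$. By independence, $v$ is stranded with probability at least $e^{-4K-2}$.

The expected number of stranded vertices is thus at least $\frac12he^{-4K-2}$. Changing one neighbourhood changes this number by at most $4$. By the bounded differences inequality, it is less than $\frac14he^{-4K-2}$ with conditional probability at most $e^{-\gamma n}$, where $\gamma>0$ depends only on $K$.

The probabilities of occurrence of all nodes of depth $h$ sum to at most $k$, and $ke^{-\gamma n}=o(1)$ for small $\delta$. Hence, with probability $1-o(1)$, every node of depth $h$ has at least $\frac14he^{-4K-2}$ stranded vertices. No descendant of the node can match them. So there is an instance on which every matching found by the algorithm falls short of the optimum by at least
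\[
\tfrac14he^{-4K-2}-e^{-6K}m.
\]
For large $K$ this is at least $cm$ for a constant $c>0$. Since $\OPT\le m$, the theorem follows.
\end{proof}

Since many roots are allowed, Theorem \ref{thm:full} also shows that adaptive priority algorithms need $\Omega(n)$ advice bits to exceed ratio $1-c$, even when the order depends on the advice in an arbitrary way. This is the unrestricted priority function model of \cite{BLP}.

\section{Conclusion and Open Problems}
\label{sec:conclusion}

For fixed order algorithms for max-sat, and for adaptive algorithms for bipartite matching, the best asymptotic ratio is the same for all widths from a suitable polynomial up to $2^{o(n)}$. It equals the best ratio of a randomized online algorithm, namely $\frac34$ and $1-\frac1e$ respectively. For matching, the ratio improves once different branches may read the input in different orders.

Theorem \ref{thm:sat} does not cover adaptive orders. Its instances are satisfiable systems of equalities and inequalities, which an adaptive algorithm of width one solves by propagation. Can an adaptive algorithm of polynomial width exceed $\frac34$ for max-sat in input model 3? Also, the constant $\delta$ in that theorem comes from Ramsey's theorem and is extremely small, and its true dependence on $\epsilon$ is open.

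For matching, the best ratio of a fully adaptive algorithm of subexponential width lies between $0.69$ (up to the additive term) and $1-c$, and the gap is wide. At the other extreme, we do not know whether a constant number of deterministic priority algorithms, each with its own adaptive order, can together exceed $\frac12$.

\end{document}
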